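\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\Xin}{\mathcal X_{\mathrm{in}}}
\newcommand{\Xout}{\mathcal X_{\mathrm{out}}}
\newcommand{\Sin}{\Sigma_{\mathrm{in}}}
\newcommand{\Sout}{\Sigma_{\mathrm{out}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sp}{Sp}

\title{Optimal Rates for Stochastic and Private Outlier-Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the linear convergence theorem of Maunu, Yu and Lerman for stochastic geodesic gradient descent in outlier-robust PCA. Our guarantee needs stability only of the full dataset. It holds for every batch size, from anywhere in the open stable region, and with noisy inliers. When the gradient noise dominates and the rank is between two and half the dimension, the iteration count is optimal up to a constant. As an application, $N$ points in $\R^D$ with stability $s$ admit a $\rho$-concentrated differentially private estimate with error $\exp(-c\rho N^2s^2/D)$, provided that $D$ is at least logarithmic in $\rho N^2$. A lower bound matches this exponent in the same range of ranks. Under $(\epsilon,\delta)$-differential privacy, we recover the subspace exactly in polynomial time as soon as the inliers spectrally dominate the outliers by $O(\epsilon^{-1}\log(1/\delta))$.
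\end{abstract}

\section{Introduction}

\emph{Outlier-robust PCA} (ORPCA) asks for a low-dimensional subspace that fits one part of a dataset when the other part is corrupted. Geodesic gradient descent (GGD) on a nonconvex energy solves this problem locally, under a deterministic condition called stability \cite{MZL}. Maunu, Yu and Lerman \cite{MYL} showed that GGD still converges linearly when its gradients are subsampled or perturbed by Gaussian noise. From this they obtained a differentially private algorithm.

Their analysis leaves the true cost of the randomness open. It asks the minibatches themselves to be stable on average, and its iteration count is polynomial in the inverse failure probability. Each iteration consumes privacy budget, so any excess in the count appears in the exponent of the private error. This work removes these losses and proves matching lower bounds.

\subsection{Background}

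Let $\cX=\{x_1,\dots,x_N\}\subset S^{D-1}$ and $1\le r<D$. Write $G(D,r)$ for the set of $r$-dimensional subspaces of $\R^D$, and $O(D,r)$ for the set of $D\times r$ matrices with orthonormal columns. The Grassmannian least absolute deviations problem is
\begin{equation}\tag{\sf GLAD}\label{eq:glad}
\min_{V\in O(D,r)}F(V),\qquad F(V)=\frac1N\sum_{x\in\cX}\|Q_Vx\|,\qquad Q_V=I-VV^\top .
\end{equation}
The data split as $\cX=\Xin\cup\Xout$. The inliers lie on or near an unknown $L_\star\in G(D,r)$, which we want to recover.

Two datasets are neighbors if one arises from the other by replacing a point. An algorithm $M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[M(\cX)\in\mathcal E]\le e^\epsilon\Pr[M(\cX')\in\mathcal E]+\delta$ for all neighbors and all events $\mathcal E$. It is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if, for all neighbors and all $p>1$, the R\'enyi divergence of order $p$ between the two outputs is at most $\rho p$. This implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP \cite{BS}.

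\subsection{Contributions}

Let $s$ be a lower bound on the stability, $B$ the batch size, $\sigma^2$ the noise variance, and $\Lambda^2\le1$ a bound on the second-moment matrix of the data. In this summary the size of the stable region and the initial margin are fixed.
\begin{enumerate}
\item Our main result, Theorem~\ref{thm:main}, improves \cite[Theorem 5]{MYL} for the same iteration. With probability $1-\beta$, the squared error is halved $R$ times within
\[
O\Big(\frac{R}{s^2}\Big[\Big(\Lambda^2+\frac1B\Big)\log\frac{4rR}{\beta}+\sigma^2\Big(D+\log\frac{4R}\beta\Big)\Big]\Big)
\]
iterations. No condition is placed on the minibatches, so $B=1$ is allowed. Inlier noise of average size $\xi$ causes an error $O(\xi/s)$.
\item Under $\rho$-zCDP, noisy GGD can perform $R\asymp\rho N^2s^2/(D+\log(4R/\beta))$ halvings (Theorem~\ref{thm:zcdp}). At a fixed confidence level, the guarantee for this method in \cite{MYL} supports a number of halvings that is only linear in $N$.
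\item For $2\le r\le D/2$, no algorithm improves the term $R\sigma^2D/s^2$ or the exponent $\rho N^2s^2/D$ by more than a constant factor (Theorem~\ref{thm:lower}).
\item A convex program recovers $L_\star$ whenever the $r$th eigenvalue of the inliers exceeds the first eigenvalue of the outliers. It yields a polynomial-time $(\epsilon,\delta)$-DP algorithm with zero error, for which the required gap is dimension-free and of optimal order (Theorems~\ref{thm:sdp} and~\ref{thm:exact}).
\end{enumerate}

\subsection{Review of Directly Related Work}

The survey \cite{LM} covers ORPCA. The stability statistic, the use of the largest principal angle, and a deterministic analysis that includes noisy inliers are due to \cite{MZL}. The stochastic iteration and its analysis by restarts and martingales are due to \cite{MYL}. More recently, global convergence was proved for iteratively reweighted least squares \cite{LLMZ}, and the recovery threshold of Tyler's M-estimator was determined \cite{LZ}. These two results concern deterministic, nonprivate methods under different hypotheses.

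The closest general theory is that of Davis, Drusvyatskiy and Charisopoulos \cite{DDC}, for $\mu$-sharp weakly convex functions on convex sets. It needs $O((\mathsf L/\beta\mu)^2R^3)$ samples for plain restarts and $O((\mathsf L/\mu)^2R\log(R/\beta))$ for a proximal ensemble method. Here $\mathsf L^2$ is the Euclidean second moment of the stochastic gradient. Such bounds charge $\sigma^2rD$ for our noise, whereas we pay $\sigma^2D$ and use no ensemble. On the Stiefel manifold, Li et al.\ \cite{Li} prove local linear rates for full and incremental subgradient methods.

Singhal and Steinke \cite{SS} recover a subspace exactly under $(\epsilon,\delta)$-DP, with a dimension-free sample size. Their algorithm scores the subspaces spanned by data points, of which there can be exponentially many in $r$. Their hypothesis is combinatorial and is not comparable with ours. They also sketch why zCDP forces a dependence on $D$. Our lower bound uses the same kind of packing argument \cite{BS}.

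We borrow several other tools. Tangents of principal angles are the usual measure of progress for the noisy power method \cite{HP}. Our potential combines two known smoothings of the top eigenvalue, the matrix softmax \cite{Nes} and Gaussian perturbation \cite{ALT,KW}. The private initialization is from \cite{DTTZ}, and the private release step is propose-test-release \cite{DL}. Our convex program linearizes an identifiability proof, in the manner of sum-of-squares methods such as \cite{BK}.

\subsection{Notation}

For matrices, $\|\cdot\|$ is the spectral norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $\omega(\cdot)=\lambda_1(\cdot)-\lambda_D(\cdot)$. The projector onto $L$ is $P_L$, and $P_\star=P_{L_\star}$. The largest principal angle between $\Sp(V)$ and $L_\star$ is $\theta(V)$, so that $\sin\theta(V)=\|VV^\top-P_\star\|$. The error used in \cite{MYL} is $1-\cos\theta\le\frac12\tan^2\theta$.

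We set $\widetilde w=w/\|w\|$ and $\widetilde0=0$. We write $\Sigma=\Sin+\Sout$ for $\frac1N\sum xx^\top$ and its inlier and outlier parts. Finally, $\Xi_n=(M+M^\top)/2$, where $M$ is $n\times n$ with i.i.d.\ $\mathcal N(0,1)$ entries. This is a standard Gaussian vector in the space of symmetric matrices.

\section{Stochastic Algorithms to Minimize \ref{eq:glad}}

Define
\[
g(V;x)=\widetilde{Q_Vx}\,x^\top V,\qquad G(V)=\frac1N\sum_{x\in\cX}g(V;x).
\]
Wherever $F$ is differentiable, $G$ is its negative Riemannian gradient. The noisy stochastic GGD method of \cite{MYL} is
\begin{equation}\tag{\sf NSGGD}\label{eq:iter}
V_{k+1}=\mathrm{Proj}_{O(D,r)}(V_k+\eta_kH_k),\qquad H_k=G_k+N_k .
\end{equation}
The projection is the polar factor, which preserves the span of a full-rank matrix. The matrix $G_k$ is the average of $g(V_k;x)$ over $B$ points drawn uniformly with replacement, and $N_k$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. All draws are independent.

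We write $B=\infty$ when $G_k=G(V_k)$. The methods NGGD and SGGD of \cite{MYL} are the cases $B=\infty$ and $\sigma=0$. The results of the next section cover all three.

\section{Theory}

Section~\ref{sec:init} discusses initialization. Section~\ref{sec:stage} analyzes one run of \eqref{eq:iter}, and Section~\ref{sec:lin} chains such runs to obtain linear convergence. The proofs are in the Appendix.

Write $\bar x=P_\star x$. The permeance, alignment and inlier noise are
\[
\cP=\lambda_r\Big(\frac1N\sum_{\Xin}\frac{\bar x\bar x^\top}{\|\bar x\|}\Big),\qquad
\cA=\sup_{V\in O(D,r)}\Big\|\frac1N\sum_{\Xout}g(V;x)\Big\|,\qquad
\xi=\frac1N\sum_{\Xin}\|x-\bar x\|,
\]
where terms with $\bar x=0$ are omitted from $\cP$. For $0<\gamma<1$ the stability is
\[
\cS_\gamma=\gamma\cP-\cA .
\]
When $\xi=0$ this is the statistic of \cite{MZL,MYL}, with both sums normalized by $N$. The corresponding stable region is $\{\cos\theta\ge\gamma\}=\{\tan^2\theta\le\gamma^{-2}-1\}$.

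\subsection{Initialization by PCA}\label{sec:init}

Part (a) below is a form of the $\sin2\theta$ theorem \cite{DK}. Part (b) shows that the alignment already controls the effect of the outliers on PCA.

\begin{theorem}\label{thm:init}
Let $\xi=0$.
\begin{enumerate}
\item[(a)] If $E$ is symmetric and $\omega(E)<\cP$, then the top $r$ eigenvectors $V$ of $\Sin+E$ satisfy $\theta(V)<\pi/4$ and $\sin2\theta(V)\le\omega(E)/\cP$.
\item[(b)] $\omega(\Sout)\le\|\Sout\|\le\pi\cA+2/(D-r+1)$.
\end{enumerate}
\end{theorem}

In particular, the single condition $\cP>\pi\cA+2/(D-r+1)$ gives $\cS_{1/\sqrt3}>\cP/4$ and a PCA subspace with $\tan\theta<1$. Theorem~\ref{thm:main} then applies with $\gamma=1/\sqrt3$ and $a_0=\kappa=1$, and no separate assumption on the initialization is needed.

\subsection{Noisy Stochastic GGD}\label{sec:stage}

Fix $\Lambda\ge\|\Sigma\|^{1/2}$. The value $\Lambda=1$ is always valid. For $\lambda\in(0,1)$ put
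\[
v(\lambda)=\Big(\Lambda^2+\frac1B\Big)\log\frac{4r}{\lambda}+\sigma^2\Big(D+\log\frac4\lambda\Big).
\]

\begin{theorem}\label{thm:stage}
Let $0<s\le\cS_\gamma$ and $0<\kappa\le1$. Let $a>0$ satisfy
\[
\tan^2\theta(V_0)\le a,\qquad(1+\kappa)a\le\gamma^{-2}-1,\qquad\frac{24\xi}{\gamma^3s}\le\sqrt a .
\]
Run \eqref{eq:iter} with deterministic positive steps $\eta_0,\dots,\eta_{T-1}$ such that
\begin{equation}\label{eq:budget}
v(\lambda)\sum_k\eta_k^2\le2^{-14}\gamma^4\kappa^2a .
\end{equation}
With probability at least $1-\lambda$, every iterate satisfies $\tan^2\theta(V_k)\le(1+\kappa)a$. If also $\sum_k\eta_k\ge3\sqrt a/s$, then $\tan^2\theta(V_T)\le a/2$ on the same event.
\end{theorem}

The largest principal angle is not smooth where it is repeated, so the noise cannot be averaged along its gradient. We therefore follow a smoothed version, which involves all the angles. The difficulty is that the outliers can push the smaller angles upward. Lemma~\ref{lem:drift} shows that the total drift is nevertheless governed by the same constant $\cS_\gamma$, with no loss in $r$.

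\subsection{Linear Convergence Analysis}\label{sec:lin}

\begin{theorem}[Main theorem]\label{thm:main}
Let $0<s\le\cS_\gamma$ and $0<\kappa\le1$. Let $a_0>0$ satisfy
\[
\tan^2\theta(V_0)\le a_0,\qquad(1+\kappa)a_0\le\gamma^{-2}-1,\qquad\frac{48\xi}{\gamma^3s}\le\sqrt{a_0}.
\]
Fix an integer $R\ge1$ and $\beta\in(0,1)$. Put $\kappa_1=\kappa$ and $\kappa_l=1$ for $l\ge2$. Run \eqref{eq:iter} in $R$ consecutive stages, where stage $l$ has
\[
T_l=\Big\lceil\frac{2^{18}\,v(\beta/R)}{\gamma^4\kappa_l^2s^2}\Big\rceil
\quad\text{iterations of step size}\quad
\frac{3\sqrt{2^{1-l}a_0}}{sT_l}.
\]
With probability at least $1-\beta$, the last iterate $\hat V$ satisfies
\[
\tan\theta(\hat V)\le\max\Big\{2^{-R/2}\sqrt{a_0},\ \frac{48\xi}{\gamma^3s}\Big\}.
\]
\end{theorem}

Theorem 5 of \cite{MYL} treats $\xi=0$. In that case Theorem~\ref{thm:main} improves it in three ways.

First, the minibatch results of \cite{MYL} assume that a random batch has positive expected stability. Permeance is concave and alignment is convex in the empirical measure, so this expectation is at most $\cS_\gamma$. It is never positive when $B<r$, because such a batch has zero permeance. We assume only $\cS_\gamma>0$.

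Second, every $V_0$ with $\cos\theta(V_0)>\gamma$ is admissible for some $a_0$ and $\kappa$, whereas \cite{MYL} starts in a ball of half the stable radius. The margin $\kappa$ affects only the first stage.

Third, the bound of \cite{MYL} for NGGD asks for at least $(\sigma^2D/\lambda)^{1/(2\nu-1)}$ iterations per stage, where $\frac12<\nu<1$ and the total failure probability is $\beta=2R\lambda$. This is at least $2R^2\sigma^2D/\beta$ iterations in all. Our count is linear in $R$ up to a logarithm, and logarithmic in $1/\beta$.

\section{Application: Differential Privacy}

The two private algorithms below are private on all datasets in $S^{D-1}$, and their parameters are public. Assumptions on the data are used only for accuracy.

\subsection{Approximation for dp-GGD}

Choose $s\in(0,1]$, $\gamma\in(0,1)$ and $\varphi\in(0,\pi/4]$ with $2\tan^2\varphi\le\gamma^{-2}-1$. One valid choice is $\gamma=1/\sqrt3$ and $\varphi=\pi/4$. Let $V_0$ consist of the top $r$ eigenvectors of $\Sigma+\sqrt{2/(\rho N^2)}\,\Xi_D$. Then run the schedule of Theorem~\ref{thm:main} with
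\[
B=\infty,\qquad\Lambda=\kappa=1,\qquad a_0=\tan^2\varphi,\qquad\sigma^2=\frac{\log(4rR/\beta)}{D+\log(4R/\beta)} .
\]

\begin{theorem}\label{thm:zcdp}
This algorithm is $\rho$-zCDP provided that
\begin{equation}\label{eq:R}
R\big(D+\log(4R/\beta)\big)\le2^{-22}\gamma^4\rho N^2s^2 .
\end{equation}
If moreover $\xi=0$, $\cS_\gamma\ge s$ and $\sin(2\varphi)\cP-\omega(\Sout)\ge s$, then $\tan^2\theta(\hat V)\le2^{-R}$ with probability at least $1-2\beta$.
\end{theorem}

Fix $\gamma$ and $\beta$, and suppose that $D\ge\log(\rho N^2)$ and that \eqref{eq:R} permits $R=1$. The largest permitted $R$ then gives the error $\exp(-\Omega(\rho N^2s^2/D))$.

Corollary 1 of \cite{MYL} states the error $2^{-(\epsilon N)^\tau}$ with $\tau<2$, and inherits a failure probability that grows with $R$. For dp-GGD, privacy there requires $\sigma^2\gtrsim T/(\epsilon N)^2$. Together with $T\ge2R^2\sigma^2D/\beta$, this limits the guarantee to $R\lesssim\epsilon N\sqrt{\beta/D}$. At fixed confidence, Theorem~\ref{thm:zcdp} thus raises the exponent from linear to quadratic in $N/\sqrt D$.

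\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $2\le r<D$, let $1\le n\le N/r$ be an integer, and let $0<b\le1/\sqrt2$. There are a matrix $V_0$ and a family of datasets with no outliers, $\xi=0$, $\cP=n/N$ and $\sin\theta(V_0)\le b$, for which the following hold. In each part, the algorithm must succeed with probability at least $1/2$ on every member of the family.
\begin{enumerate}
\item[(a)] If a $\rho$-zCDP algorithm achieves $\sin\theta\le\alpha$, then
$\displaystyle\alpha\ge\frac b{12}\exp\Big(-\frac{2\rho N^2\cP^2}{D-r}\Big)$.
\item[(b)] If an algorithm achieves $\sin\theta\le\alpha$ and sees the data only through $T$ adaptive evaluations $G(V_k)+N_k$ with $\sigma>0$, then
$\displaystyle T\ge\frac{\sigma^2(D-r)}{4\cP^2}\log\frac b{12\alpha}$.
\item[(c)] If an $(\epsilon,\delta)$-DP algorithm outputs $L_\star$ exactly, then $n\ge\epsilon^{-1}\log(1+\epsilon/(2\delta))$.
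\end{enumerate}
\end{theorem}

These datasets satisfy the data assumptions of Theorems~\ref{thm:main} and~\ref{thm:zcdp} with $\gamma=1/\sqrt3$, $\varphi=\pi/4$ and $s=\cP/\sqrt3$. Let $2\le r\le D/2$. Then the exponent in Theorem~\ref{thm:zcdp} is optimal up to a constant whenever $\log(R/\beta)=O(D)$. Likewise, the iteration count in Theorem~\ref{thm:main} is optimal whenever $v(\beta/R)=O(\sigma^2D)$. Appendix~\ref{app:lower} also shows that an error of order $\xi/s$ cannot be avoided.

\subsection{Stability and Exact Private Recovery}

For $L\in G(D,r)$ define the spectral gap
\[
q(L;\cX)=\lambda_r\Big(\sum_{x\in\cX\cap L}xx^\top\Big)-\Big\|\sum_{x\in\cX\setminus L}xx^\top\Big\| .
\]
When $\xi=0$ we have $q(L_\star;\cX)\ge N(\cP-\|\Sout\|)$. For $\gamma\ge\sqrt3/2$, this is at least the statistic $\cS^{\mathsf{PCA}}_\gamma$ that \cite{MYL} assumes to be positive in order to initialize. We show that a positive gap is enough for recovery, with no assumption on the alignment.

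For $t\ge0$, consider the convex function
\[
h_t=\sum_{i=1}^N\big[x_i^\top(Q-Q_i)x_i\big]_++r\Big[\lambda_1\Big(\sum_{i=1}^NQ_i\otimes x_ix_i^\top-t\,Q\otimes I\Big)\Big]_+ .
\]
Its variables are symmetric $D\times D$ matrices with $0\preceq Q,Q_1,\dots,Q_N\preceq I$ and $\Tr Q=D-r$.

\begin{theorem}\label{thm:sdp}
Suppose that $L\in G(D,r)$ satisfies
\[
\Big\|\sum_{\cX\setminus L}xx^\top\Big\|\le t<t_L:=\lambda_r\Big(\sum_{\cX\cap L}xx^\top\Big).
\]
Then $\min h_t=0$, and every feasible point satisfies $\|Q-(I-P_L)\|_F^2\le2h_t/(t_L-t)$.
\end{theorem}

The threshold $q>0$ is sharp. If $\cX$ consists of equally many copies of $r+1$ orthonormal vectors, then $r+1$ different subspaces have $q=0$.

\begin{theorem}\label{thm:exact}
For $\epsilon>0$ and $\delta,\beta\in(0,1)$, there is an $(\epsilon,\delta)$-DP algorithm that outputs $L_\star$ with probability at least $1-\beta$ whenever
\[
q(L_\star;\cX)\ge5+\frac2\epsilon\log\frac1{\delta\beta}.
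\]
If the matrices $x_ix_i^\top$ are rational, the algorithm consists of a deterministic computation, polynomial in their bit length, and one threshold test with Laplace noise.
\end{theorem}

The datasets of Theorem~\ref{thm:lower} have $q(L_\star;\cX)=n$. By part (c), the required gap is optimal up to a constant when $\epsilon\le1$ and $\delta\le\min\{\beta,\epsilon^2/4\}$.

\section{Conclusion}

Stability of the full dataset is enough for stochastic GGD to converge linearly. In the regimes described above, its dependence on the gradient noise and its accuracy under zCDP are optimal. Under approximate DP, a small spectral gap allows exact recovery in polynomial time.

Several limitations remain. The upper and lower bounds do not match when $D\ll\log(R/\beta)$ or $D-r\ll D$, and the lower bounds assume $r\ge2$. The gradient method is local and relies on Theorem~\ref{thm:init} or another warm start. Its schedule needs a lower bound on the stability, and we analyzed its privacy only with full batches. The constants are not optimized, the convex program is large, and we report no experiments.

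\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Supplemental Theory}

\subsection{Concentration}

Call $X$ $\nu$-subgaussian if $\E e^{tX}\le e^{t^2\nu^2/2}$ for all real $t$. We use the following standard facts; see \cite{BLM} for background.
\begin{itemize}
\item A centered $K$-Lipschitz function of a standard Gaussian vector is $K$-subgaussian.
\item A centered function of independent variables with bounded differences $c_i$ is $\frac12(\sum c_i^2)^{1/2}$-subgaussian.
\item A $\nu$-subgaussian $X$ satisfies $\E e^{X^2/(4\nu^2)}\le\sqrt2$.
\item A martingale with $M_0=0$ and conditionally $\nu_k$-subgaussian increments satisfies $\Pr(\max_k|M_k|>t)\le2\exp(-t^2/(2\sum\nu_k^2))$.
\item An $m\times n$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt n$. Hence $\E\|\Xi_n\|\le2\sqrt n$.
\end{itemize}
Let $\E_k$ denote expectation given the draws before step $k$, and put $\nu^2=1/B+\sigma^2$.

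\begin{lemma}\label{lem:conc}
If $f$ is $K$-Lipschitz for $\|\cdot\|_F$, then $f(H_k)-\E_kf(H_k)$ is conditionally $K\nu$-subgaussian. Moreover,
\[
\cP\le\Lambda,\qquad\E_k\|G_k\|^2\le2(\Lambda^2+1/B),\qquad(\E_k\|H_k\|)^2\le6(\Lambda^2+1/B+\sigma^2D).
\]
\end{lemma}
\begin{proof}
Given the batch, the centered variable $f(H_k)$ is $K\sigma$-subgaussian. Since $\|g\|_F\le1$, its mean given the batch has bounded differences $2K/B$. Multiplying the two moment generating function bounds gives the first claim.

For a unit vector $u$ we have $\frac1N\sum|u^\top x|\le\Lambda$. This gives $\|G(V)\|\le\Lambda$. It also gives $\cP\le\Lambda$, because $(u^\top\bar x)^2/\|\bar x\|\le|u^\top x|$ for unit $u\in L_\star$. The remaining bounds follow from $\E_k\|G_k-G(V_k)\|_F^2\le1/B$, $\E\|N_k\|\le2\sigma\sqrt D$, and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Coordinates on the Stable Region}

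Let $U$ and $U_\perp$ be orthonormal bases of $L_\star$ and $L_\star^\perp$. For $V\in O(D,r)$ with $\theta(V)<\pi/2$, put
\[
C=U^\top V,\qquad Z=U_\perp^\top VC^{-1},\qquad Y=Z^\top Z,\qquad A=U_\perp^\top-ZU^\top .
\]
The formula for $Z$ gives the same matrix for every basis of $\Sp(V)$, orthonormal or not. We have
\begin{equation}\label{eq:id}
VC^{-1}=U+U_\perp Z,\qquad(CC^\top)^{-1}=I+Y,\qquad AV=0,\qquad AA^\top=I+ZZ^\top .
\end{equation}
The eigenvalues of $Y$ are therefore $\tan^2\theta_j$, where the $\theta_j$ are the principal angles. In the stable region, $\|Z\|$, $\|A\|$ and $\|C^{-1}\|$ are at most $1/\gamma$. Define the linear map
\[
\cL(H)=Z^\top AHC^{-1}+(Z^\top AHC^{-1})^\top .
\]
In the stable region, $\|\cL(H)\|\le2\gamma^{-2}\|Z\|\|H\|$ and $\|\cL(H)\|_F\le2\gamma^{-2}\|Z\|\|H\|_F$.

\begin{lemma}\label{lem:step}
If $\cos\theta(V)\ge\gamma$ and $\|H\|\le\gamma/2$, then $\Sp(V+H)$ has well-defined coordinates $Z_+,Y_+$, and
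\[
\|Y_+-Y-\cL(H)\|\le8\gamma^{-4}\|H\|^2 .
\]
\end{lemma}
\begin{proof}
The matrix $C_+=C+U^\top H$ is invertible, with $\|C_+^{-1}\|\le2/\gamma$ and $\|C_+^{-1}-C^{-1}\|\le2\gamma^{-2}\|H\|$. From $Z_+C_+=ZC+U_\perp^\top H$ we get $Z_+-Z=AHC_+^{-1}$. Hence
\[
\|Z_+-Z\|\le2\gamma^{-2}\|H\|,\qquad\|Z_+-Z-AHC^{-1}\|\le2\gamma^{-3}\|H\|^2 .
\]
Expanding $Z_+^\top Z_+$ bounds the error by $2\|Z\|\cdot2\gamma^{-3}\|H\|^2+4\gamma^{-4}\|H\|^2$.
\end{proof}

\subsection{A Smoothed Top Eigenvalue}

Given $\Delta>0$, put $\mu=\Delta/(2\log(4r))$ and $\chi=\Delta/(4\sqrt r)$. For symmetric $r\times r$ matrices define
\[
\psi(Y)=\mu\log\Tr e^{Y/\mu},\qquad\Psi(Y)=\E\,\psi(Y+\chi\Xi_r).
\]
The softmax handles the minibatch gradients. The Gaussian perturbation handles the added noise without a factor $\log r$.

\begin{lemma}\label{lem:pot}
The function $\Psi$ is convex and $1$-Lipschitz for the spectral norm. With $W=\nabla\Psi(Y)$, the following hold.
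\begin{enumerate}
\item[(a)] $\lambda_1(Y)\le\Psi(Y)\le\lambda_1(Y)+\Delta$ and $\langle W,Y\rangle\ge\lambda_1(Y)-\Delta$.
\item[(b)] If $Y=\sum_j\lambda_jb_jb_j^\top$ with orthonormal $b_j$, then $W=\sum_jw_jb_jb_j^\top$, where $w_j\ge0$, $\sum w_j=1$ and $(w_i-w_j)(\lambda_i-\lambda_j)\ge0$.
\item[(c)] $\Psi(Y+M)\le\Psi(Y)+\langle W,M\rangle+\log(4r)\|M\|^2/\Delta$ for symmetric $M$.
\item[(d)] If $\Gamma$ is a centered Gaussian symmetric matrix whose covariance operator is at most $\varsigma^2\mathrm{Id}$, then $\E\Psi(Y+\Gamma)\le\Psi(Y)+4r\varsigma^2/\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi$ is convex and lies between $\lambda_1$ and $\lambda_1+\mu\log r$. Its gradient is positive semidefinite with unit trace, and its second derivative in direction $M$ is at most $\|M\|^2/\mu$ \cite{Nes}. Averaging gives convexity, the Lipschitz bound and (c).

Jensen's inequality and $\E\|\Xi_r\|\le2\sqrt r$ give the first claim of (a). The second follows from $\langle W,Y\rangle\ge\Psi(Y)-\Psi(0)$.

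For (b), note that $\nabla\Psi(OYO^\top)=OWO^\top$ for orthogonal $O$. The reflections $I-2b_jb_j^\top$ fix $Y$, so $W$ is diagonal in the basis $(b_j)$. If $O$ swaps $b_i$ and $b_j$, convexity gives
\[
0\le\langle W-OWO^\top,Y-OYO^\top\rangle=2(w_i-w_j)(\lambda_i-\lambda_j).
\]

For (d), add to $\Gamma$ an independent centered Gaussian matrix so that the sum has covariance $\varsigma^2\mathrm{Id}$. By Jensen's inequality and the Lipschitz bound for $\psi$,
\[
\E\Psi(Y+\Gamma)\le\E\psi\big(Y+\sqrt{\chi^2+\varsigma^2}\,\Xi_r\big)\le\Psi(Y)+\frac{\varsigma^2}{2\chi}\cdot2\sqrt r.\qedhere
\]
\end{proof}

\subsection{The Drift Inequality}

\begin{lemma}\label{lem:drift}
Suppose that $\cos\theta(V)\ge\gamma$ and $\cS_\gamma\ge0$. Write $Y=\sum_j\tan^2\theta_j\,b_jb_j^\top$, and let $W$ be any matrix of the form in Lemma~\ref{lem:pot}(b). Then
\[
\langle W,\cL(G(V))\rangle\le-2\cS_\gamma\sum_jw_j\tan\theta_j+6\gamma^{-3}\xi .
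\]
\end{lemma}
\begin{proof}
Put $t_j=\sin\theta_j$, $f_j=w_j/\cos^3\theta_j$ and $m_j=f_jt_j$. Then $m_j\ge w_j\tan\theta_j$ and $(f_i-f_j)(t_i-t_j)\ge0$. Define
\[
J(H)=\tfrac12\langle W,\cL(H)\rangle=\sum_jw_j(A^\top Zb_j)^\top H\,(C^{-1}b_j).
\]

\noindent\textbf{Outliers:} By \eqref{eq:id}, $\|A^\top Zb_j\|=\tan\theta_j/\cos\theta_j$ and $\|C^{-1}b_j\|=1/\cos\theta_j$. The outliers therefore contribute at most $\cA\sum_jm_j$ to $J(G(V))$.

\medskip\noindent\textbf{Projected inliers:} Let $\bar x=Uy$ and $y_j=b_j^\top y$. By \eqref{eq:id},
\[
AQ_V\bar x=-Zy,\qquad\bar x^\top VC^{-1}=y^\top,\qquad\|Q_V\bar x\|^2=\sum_jt_j^2y_j^2 .
\]
Suppose that $Q_V\bar x\ne0$. Since $w_j\tan^2\theta_j=m_jt_j\cos\theta_j$,
\[
-J(g(V;\bar x))=\frac{\sum_jw_j\tan^2\theta_j\,y_j^2}{\|Q_V\bar x\|}\ge\gamma\,\frac{\sum_jm_jt_jy_j^2}{\|Q_V\bar x\|}.
\]
Expanding $\sum_{i,j}t_iy_i^2\,t_jy_j^2\,(f_i-f_j)(t_i-t_j)\ge0$, which is Chebyshev's association inequality, gives
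\[
\Big(\sum_jt_jy_j^2\Big)\Big(\sum_jm_jt_jy_j^2\Big)\ge\Big(\sum_jm_jy_j^2\Big)\|Q_V\bar x\|^2 .
\]
By Cauchy--Schwarz, $\sum_jt_jy_j^2\le\|y\|\|Q_V\bar x\|$. Hence
\[
-J(g(V;\bar x))\ge\gamma\sum_jm_j\frac{y_j^2}{\|y\|}.
\]
If $Q_V\bar x=0$, both sides of this inequality vanish. For each $j$ we have $\frac1N\sum_{\Xin}y_j^2/\|y\|\ge\cP$. The projected inliers thus contribute at most $-\gamma\cP\sum_jm_j$.

\medskip\noindent\textbf{Inlier noise:} For a general inlier $x$, \eqref{eq:id} gives
\[
J(g(V;x))=(A\,\widetilde{Q_Vx})^\top ZW\,(y+Z^\top U_\perp^\top x).
\]
We have $\|ZWy\|\le\|Q_V\bar x\|/\gamma$, because $w_j\tan\theta_j\le t_j/\gamma$. Also, $\|\widetilde p-\widetilde{p'}\|\,\|p'\|\le2\|p-p'\|$ for all vectors $p,p'$. Applying this to $p=Q_Vx$ and $p'=Q_V\bar x$ yields
\[
|J(g(V;x))-J(g(V;\bar x))|\le(2\gamma^{-2}+\gamma^{-3})\|x-\bar x\|.
\]

Adding the three contributions gives $J(G(V))\le-\cS_\gamma\sum_jm_j+3\gamma^{-3}\xi$.
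\end{proof}

\section{Convergence Proofs}

\subsection{Proof of Theorem~\ref{thm:init}}

(a) After adding a multiple of $I$, we may assume $\|E\|=\omega(E)/2$. For $t\in[0,1]$, the $r$th eigengap of $\Sin+tE$ is at least $\cP-\omega(E)>0$. The top projector $P_t$ and its angle $\theta_t$ to $L_\star$ are therefore continuous in $t$. Take a unit $u\in L_\star$ with $P_\star P_tu=\cos^2\theta_t\,u$. Then
\[
0=u^\top(I-P_t)(\Sin+tE)P_tu\ge\cP\sin^2\theta_t\cos^2\theta_t-\|E\|\sin\theta_t\cos\theta_t .
\]
Thus $\sin2\theta_t\le\omega(E)/\cP<1$ for all $t$. Since $\theta_0=0$, continuity gives $\theta_t<\pi/4$ for all $t$.

(b) Fix a unit vector $u$ and an $(r-1)$-dimensional subspace $K\perp u$. Let $d_x=\mathrm{dist}(x,K)\le1$. For unit $h\perp K$ put
\[
f(h)=\frac1N\sum_{\Xout}\Big(d_x-\sqrt{d_x^2-(h^\top x)^2}\Big).
\]
A summand with $d_x>0$ lies between $(h^\top x)^2/2$ and $(h^\top x)^2/d_x$, and the other summands vanish. So $f(u)\ge u^\top\Sout u/2$. Also, the mean of $f$ over the unit sphere of $K^\perp$ is at most $1/(D-r+1)$. Since $f$ is even, there is an $h$ with $f(h)\le1/(D-r+1)$ at angle at most $\pi/2$ from $u$.

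The square root in $f(h)$ is the distance from $x$ to $K\oplus\Sp(h)$. Along the arc from $u$ to $h$, each such distance is Lipschitz and vanishes either identically or at finitely many points. Almost everywhere, the derivative of $f$ in arc length is therefore $\langle\frac1N\sum_{\Xout}g(V;x),\dot V\rangle$. Here $V$ is the moving basis, and $\dot V$ has rank one and unit norm. It follows that $f(u)\le f(h)+\pi\cA/2$, which proves the bound on $\|\Sout\|$. The bound on $\omega$ holds because $\Sout\succeq0$. \qed

\subsection{Proof of Theorem~\ref{thm:stage}}

Write $v=v(\lambda)$ and $\Theta=\sum_k\eta_k^2$, and use $\Psi$ with $\Delta=\kappa a/16$. Let $\tau$ be the first $k$ with $\tan^2\theta(V_k)>(1+\kappa)a$, or $T$ if there is none. For $k<\tau$ the iterate lies in the stable region. Denote its coordinates by $Y_k$ and its linear map by $\cL_k$. For both matrix norms, $\cL_k$ has operator norm at most $\ell=\sqrt{8a}\,\gamma^{-2}$.

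\medskip\noindent\textbf{Bounding the drift:}
For $k<\tau$ let $W_k=\nabla\Psi(Y_k)$ and $d_k=\langle W_k,\cL_k(G(V_k))\rangle$. If $\|Y_k\|\ge a/4$, Lemma~\ref{lem:pot}(a) gives
\[
\sum_jw_j\tan\theta_j\ge\frac{\langle W_k,Y_k\rangle}{\|Y_k\|^{1/2}}\ge\frac{\|Y_k\|-\Delta}{\|Y_k\|^{1/2}}\ge\frac{\sqrt a}4 .
\]
Since $6\gamma^{-3}\xi\le s\sqrt a/4$, Lemma~\ref{lem:drift} yields
\begin{equation}\label{eq:d}
d_k\le-s\sqrt a/4\quad\text{if }\|Y_k\|\ge a/4,\qquad\text{and}\qquad\eta_kd_k\le\eta_ks\sqrt a/4\le\Delta\quad\text{in all cases}.
\end{equation}
The last inequality uses $s\le\Lambda\le\sqrt v$ and \eqref{eq:budget}.

\medskip\noindent\textbf{Bounding one step:}
For $k<\tau$ let $\Phi_k=\Psi(Y_k+\eta_k\cL_k(H_k))$ and $\zeta_k=\Phi_k-\E_k\Phi_k$. Set $\zeta_k=0$ for $k\ge\tau$. The Gaussian matrix $\eta_k\cL_k(N_k)$ has covariance at most $\eta_k^2\ell^2\sigma^2\mathrm{Id}$. Apply Lemma~\ref{lem:pot}(d) given the batch, and then Lemma~\ref{lem:pot}(c) and Lemma~\ref{lem:conc}. Since $\E_kG_k=G(V_k)$, this gives
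\begin{equation}\label{eq:mean}
\E_k\Phi_k-\Psi(Y_k)-\eta_kd_k\le\frac{\eta_k^2\ell^2}{\Delta}\Big[2\Big(\Lambda^2+\frac1B\Big)\log(4r)+4r\sigma^2\Big]\le\frac{512\,v\,\eta_k^2}{\gamma^4\kappa}.
\end{equation}
By \eqref{eq:budget}, the right sides sum to at most $\Delta/2$.

\medskip\noindent\textbf{Bounding the fluctuations:}
If $\nu=0$, the bounds \eqref{eq:mart} and \eqref{eq:sq} below hold surely, so assume $\nu>0$. By Lemma~\ref{lem:conc}, $\zeta_k$ is conditionally $\eta_k\ell\nu$-subgaussian. With probability at least $1-\lambda/2$,
\begin{equation}\label{eq:mart}
\max_k\Big|\sum_{i<k}\zeta_i\Big|\le\sqrt{2\ell^2\nu^2\Theta\log(4/\lambda)}\le\sqrt{16a\gamma^{-4}v\Theta}\le\Delta/2 .
\end{equation}
Next let $X_k=\|H_k\|-\E_k\|H_k\|$ and $p_k=\eta_k^2/\Theta$. Lemma~\ref{lem:conc} and Jensen's inequality give $\E_k\exp(p_kX_k^2/(4\nu^2))\le2^{p_k/2}$. Hence $\E\exp(\sum_kp_kX_k^2/(4\nu^2))\le\sqrt2$. By Markov's inequality, $\sum_kp_kX_k^2\le4\nu^2\log(4/\lambda)\le4v$ with probability at least $1-\lambda/2$. Since $(\E_k\|H_k\|)^2\le6v$, we then have
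\begin{equation}\label{eq:sq}
\sum_k\eta_k^2\|H_k\|^2\le20v\Theta\le20\cdot2^{-14}\gamma^4\kappa^2a .
\end{equation}

\medskip\noindent\textbf{Bounding the iterates:}
Assume \eqref{eq:mart} and \eqref{eq:sq}. Since $a\le\gamma^{-2}$, every step has $\eta_k\|H_k\|\le\gamma/2$. By Lemma~\ref{lem:step}, $Y_{k+1}$ is defined for each $k<\tau$, and
\[
\Psi(Y_{k+1})\le\Phi_k+8\gamma^{-4}\eta_k^2\|H_k\|^2 .
\]
By \eqref{eq:sq}, these remainders sum to at most $\Delta/2$. Sum over an interval of indices and use \eqref{eq:mean}, \eqref{eq:mart} and Lemma~\ref{lem:pot}(a). This gives
\[
\|Y_k\|\le\|Y_j\|+\sum_{i=j}^{k-1}\eta_id_i+3\Delta\qquad(0\le j\le k\le\tau).
\]
Fix $k\le\tau$. If some $j<k$ has $\|Y_j\|<a/4$, take the last such $j$. Then \eqref{eq:d} gives
\[
\|Y_k\|\le a/4+4\Delta\le a/2 .
\]
Otherwise take $j=0$, which gives
\[
\|Y_k\|\le a+\frac{3\kappa a}{16}-\frac{s\sqrt a}4\sum_{i<k}\eta_i .
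\]
In both cases $\|Y_k\|\le(1+\kappa)a$. Taking $k=\tau$ shows that no exit occurs, so $\tau=T$. If $\sum_i\eta_i\ge3\sqrt a/s$, then both bounds are at most $a/2$ at $k=T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\lambda=\beta/R$, $a_l=2^{-l}a_0$ and $a_\xi=(24\xi/(\gamma^3s))^2\le a_0/4$. The steps of stage $l$ satisfy
\[
\sum\eta_k=\frac{3\sqrt{a_{l-1}}}s,\qquad v(\lambda)\sum\eta_k^2=\frac{9v(\lambda)a_{l-1}}{s^2T_l}\le2^{-14}\gamma^4\kappa_l^2a_{l-1}.
\]
Also $(1+\kappa_l)a_{l-1}\le\gamma^{-2}-1$. Let $m\le R$ be the largest index with $a_{m-1}\ge a_\xi$. Apply Theorem~\ref{thm:stage} to stages $1,\dots,m$, each time conditionally on the past. With probability at least $1-m\lambda$, stage $m$ ends with $\tan^2\theta\le a_m$. This proves the theorem if $m=R$.

If $m<R$, then $a_m<a_\xi\le a_0/4$, and so $2a_{m-1}\le a_0$. All the remaining steps together satisfy
\[
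v(\lambda)\sum\eta_k^2\le2^{-14}\gamma^4\sum_{l>m}a_{l-1}\le2^{-14}\gamma^4a_{m-1}.
\]
Apply the first claim of Theorem~\ref{thm:stage} to them, with $a=a_{m-1}$ and $\kappa=1$. It gives $\tan^2\theta(\hat V)\le2a_{m-1}<4a_\xi$. The total failure probability is at most $(m+1)\lambda\le\beta$. \qed

\section{Privacy Proofs}

We use three facts from \cite{BS}. Adding $\mathcal N(0,\sigma^2I)$ to a query of Euclidean sensitivity $K$ is $K^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition and do not grow under post-processing. Finally, if two datasets differ in $n$ points, the outputs of a $\rho$-zCDP algorithm on them have Kullback--Leibler divergence at most $\rho n^2$.

\subsection{Proof of Theorem~\ref{thm:zcdp}}

Put $D'=D+\log(4R/\beta)$. The Frobenius sensitivity of $\Sigma$ is at most $\sqrt2/N$, so the initialization is $\rho/2$-zCDP. The choice of $\sigma$ gives $v(\beta/R)=2\sigma^2D'\ge1$. The total number of iterations is therefore $T\le2^{20}R\sigma^2D'/(\gamma^4s^2)$. Each $G(V)$ has sensitivity at most $2/N$. By \eqref{eq:R}, the iterations cost
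\[
\frac{2T}{N^2\sigma^2}\le\frac{2^{21}RD'}{\gamma^4s^2N^2}\le\frac\rho2 .
\]

With probability at least $1-\beta$, we have $\|\Xi_D\|\le2\sqrt D+\sqrt{2\log(1/\beta)}\le\sqrt{6D'}$. The matrix added to $\Sigma$ then has norm at most $\sqrt{12D'/(\rho N^2)}<s/4$. Its sum $E$ with $\Sout$ satisfies $\omega(E)<\sin(2\varphi)\cP$. Theorem~\ref{thm:init}(a) gives $\theta(V_0)\le\varphi$, and Theorem~\ref{thm:main} applies with $a_0\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $V_0=(e_1,\dots,e_r)$. For $w\perp\Sp(V_0)$ with $\|w\|\le b$, put
\[
u_w=\sqrt{1-\|w\|^2}\,e_r+w,\qquad L_w=\Sp(e_1,\dots,e_{r-1},u_w).
\]
The dataset $\cX_w$ contains $n$ copies of $u_w$. Its other $N-n$ points are copies of $e_1,\dots,e_{r-1}$, at least $n$ of each, and do not depend on $w$. With $L_\star=L_w$ we have $\cP=n/N$ and $\sin\theta(V_0)=\|w\|$. Any two of these datasets differ in $n$ points. Since $u_w^\top u_{w'}\ge1-2b^2\ge0$,
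\begin{equation}\label{eq:sep}
\|P_{L_w}-P_{L_{w'}}\|^2=1-(u_w^\top u_{w'})^2\ge1-u_w^\top u_{w'}\ge\tfrac12\|w-w'\|^2 .
\end{equation}

(a) It suffices to treat $\alpha>0$. By a volume comparison, there is a $3\alpha$-separated set of $M\ge(b/(3\alpha))^{D-r}$ admissible vectors $w$. By \eqref{eq:sep}, an output with error at most $\alpha$ identifies $w$ within this set. For uniform $w$, the mutual information between $w$ and the output is at most $\rho n^2$. Fano's inequality gives $\frac12\log M\le\rho n^2+\log2$, which rearranges to the claim.

(b) Such an algorithm is $2T/(N^2\sigma^2)$-zCDP, so (a) applies.

(c) The output on $\cX_0$ has at most countably many atoms. Choose $w$ such that $L_w$ is not one of them. Applying the definition of DP $n$ times gives
\[
\tfrac12\le\delta\sum_{i<n}e^{i\epsilon}\le\delta(e^{n\epsilon}-1)/\epsilon,
\]
which rearranges to the claim. \qed

\medskip
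The same family shows that the noise term in Theorem~\ref{thm:main} is necessary. The dataset $\cX_0$ consists of noisy inliers for both $L_w$ and $L_{-w}$. In either case $\xi=n\|w\|/N$ and $\cP\ge n/(\sqrt2N)$. By \eqref{eq:sep}, every estimate has $\sin\theta\ge\|w\|/\sqrt2\ge\xi/(2\cP)$ for one of the two subspaces.

\subsection{Proof of Theorem~\ref{thm:sdp}}

Take $Q=I-P_L$, with $Q_i=0$ if $x_i\in L$ and $Q_i=Q$ otherwise. The first sum in $h_t$ vanishes. Also, $\sum_iQ_i\otimes x_ix_i^\top=Q\otimes\sum_{\cX\setminus L}xx^\top\preceq tQ\otimes I$. Hence $h_t=0$ at this point.

Now take any feasible point, and write $h_t=h'+h''$ for the two terms in the definition. Let $u_1,\dots,u_r$ be an orthonormal basis of $L$, and put $p=\sum_ju_j\otimes u_j$. Then
\[
\|p\|^2=r,\qquad p^\top(Q_i\otimes x_ix_i^\top)p=x_i^\top P_LQ_iP_Lx_i\ge0,\qquad p^\top(Q\otimes I)p=\Tr(P_LQ).
\]
Testing the matrix in $h''$ against $p$ gives $\sum_{x_i\in L}x_i^\top Q_ix_i\le t\Tr(P_LQ)+h''$. Since $\sum_{\cX\cap L}xx^\top\succeq t_LP_L$,
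\[
t_L\Tr(P_LQ)\le\sum_{x_i\in L}x_i^\top Qx_i\le t\Tr(P_LQ)+h'+h'' .
\]
Finally, $\Tr Q^2\le\Tr Q=D-r$ implies $\|Q-(I-P_L)\|_F^2\le2\Tr(P_LQ)$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

\noindent\textbf{Uniqueness:}
Let $L\ne L'$ be in $G(D,r)$. Choose a unit $u\in L$ orthogonal to $L\cap L'$. Then
\[
\lambda_r\Big(\sum_{\cX\cap L}xx^\top\Big)\le\sum_{x\in(\cX\cap L)\setminus L'}(u^\top x)^2\le\Big\|\sum_{\cX\setminus L'}xx^\top\Big\| .
\]
Adding the same inequality with $L$ and $L'$ exchanged gives $q(L;\cX)+q(L';\cX)\le0$. So at most one subspace has a positive gap.

\medskip\noindent\textbf{The algorithm:}
Compute $m(\cX)=\max\{2,\max_L\lfloor q(L;\cX)\rfloor\}$ and draw a Laplace variable $\zeta$ of scale $2/\epsilon$. If $m(\cX)\ge3$ and
\[
m(\cX)+\zeta>4+\frac2\epsilon\log\frac1\delta,
\]
output the maximizing subspace. Otherwise report failure. Under the hypothesis of the theorem the maximizer is $L_\star$, and failure requires $\zeta\le-(2/\epsilon)\log(1/\beta)$. This event has probability $\beta/2$.

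\medskip\noindent\textbf{Privacy:}
By Weyl's inequality, replacing a point changes each $q(L;\cdot)$ by at most $2$. The same then holds for $m$. Let $\cX$ and $\cX'$ be neighbors. If both have $m\ge3$, the maximizer for $\cX$ has positive gap on $\cX'$, so the two maximizers coincide. The two outputs are then the same function of $m+\zeta$, and the densities of $m+\zeta$ differ by a factor of at most $e^\epsilon$. Otherwise both datasets have $m\le4$, and both runs report failure with probability at least $1-\delta/2$. The DP inequality holds in either case.

\medskip\noindent\textbf{Running time:}
Suppose that some $L$ has $q(L;\cX)\ge3$. Then some $t\in\{0,\dots,N\}$ satisfies the hypothesis of Theorem~\ref{thm:sdp} with $t_L-t\ge1$. Since $L$ is spanned by data points, $P_L$ is rational of polynomial bit length. Every nonzero value $x_i^\top(I-P_L)x_i$ is therefore at least $2^{-K}$, where $K$ is a fixed polynomial in the input length.

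For each $t\in\{0,\dots,N\}$, find a feasible point with $h_t\le\min h_t+2^{-2K-4}$. The ellipsoid method does this in polynomial time \cite{GLS}. Indeed, $h_t$ is convex, has a polynomial Lipschitz constant, and can be evaluated efficiently to any precision. Its domain has polynomial diameter and contains, within its affine hull, a ball of radius $1/D$ about $Q=(1-r/D)I$, $Q_i=I/2$.

For each $t$, take as a candidate the span of the points with $x_i^\top Qx_i<2^{-K-1}$. For the correct $t$, Theorem~\ref{thm:sdp} gives $\|Q-(I-P_L)\|_F<2^{-K-1}$. The selected points are then exactly $\cX\cap L$, and the candidate is $L$.

For each candidate of dimension $r$, compute $\lfloor q\rfloor$ exactly. This takes polynomial time, as it only compares eigenvalues of rational matrices. If a candidate has $\lfloor q\rfloor\ge3$, it is the unique maximizer. If none does, then $m(\cX)=2$. The computation is thus correct on every input. \qed

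\end{document}
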